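\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmq}{Remark}

\newcommand{\eqdef}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Diso}{\Delta^{\mathrm{iso}}}
\newcommand{\Dcap}{\Delta^{\mathrm{cap}}}
\newcommand{\Drk}{\Delta^{\mathrm{rk}}}

\title{Empirical Optimal Transport:\\ Isoperimetry, Low Rank and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does optimal transport (OT) need? Known answers are mostly worst-case rates over classes of costs and measures. We answer the question for every continuous cost and every pair of measures on compact spaces. We show that the bias of the plug-in estimator is governed by a deterministic linear program: OT restricted to couplings that have density at most $r$ and satisfy a two-dimensional isoperimetric inequality at scale $1/r$. To match the accuracy of this program, of order $r$ samples are always necessary, and of order $r\log^2 r$ are always sufficient, up to a polynomially small remainder. The factor $\log^2 r$ is optimal. It follows that sampling one marginal, the other, or both leads to the same bias, up to this factor in the sample size. We also prove, with no logarithmic loss, that if rank-$r$ couplings with uniform weights approximate OT at rate $r^{-a}$ with $a<1/2$, then empirical OT converges at rate $n^{-a}$. As an application, the $1$-Wasserstein distance in dimension $d\geq 6$ is estimated at the sharp rate $n^{-2/(d-1)}$ whenever some optimal plan moves all the mass by a distance bounded below.
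\end{abstract}

\section{Introduction}
In applications of optimal transport (OT), measures are known through samples, and large samples are often cut further into mini-batches. The quantity actually computed is the OT cost between two empirical measures. It overestimates the population cost on average, and the size of this bias decides how many points are needed.

\textbf{Rates for empirical OT. } For equal measures and powers of a distance, the bias has been studied since~\cite{dudley,akt}, and is bounded in terms of various dimensions in~\cite{fg,wb}. Boedihardjo~\cite{boe} characterized it for each measure, up to logarithms, in the case of the $1$-Wasserstein distance, and obtained partial results for higher powers. These arguments rely on the triangle inequality. For different measures, the usual tool is the metric entropy of a class containing all dual potentials. It gives the rate $n^{-2/d}$ for smooth costs in dimension $d\geq5$~\cite{chizat,mnw}, and shows that the less complex of the two supports controls the error~\cite{hsm}. Such bounds are sharp in the worst case, but they do not identify the rate of a given problem.

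\textbf{Sampling regularized couplings. } Low-rank OT (LOT)~\cite{forrow,scp} suggests a primal approach. Scetbon and Cuturi~\cite{sc} bound the error of approximating OT by couplings of rank $r$. Separately, they transfer such a coupling to $n$ samples: points are matched within each of the $r$ blocks, and a leftover mass of order $\sqrt{r/n}$ is paid for at the maximal cost. Combining the two steps turns an approximation rate $r^{-a}$ into a statistical rate $n^{-a/(2a+1)}$. The same trade-off appears for quadratic regularization~\cite{gns}. This raises two questions. Can the leftover be transported cheaply, so that nothing is lost? And which couplings exactly can be transferred to $n$ samples?

\textbf{Our Contributions. } We answer both questions. \textit{(i)} We characterize the sample complexity of the plug-in estimator, for every cost and pair of measures, by the approximation error of isoperimetric couplings (Theorem~\ref{thm-main}). The characterization loses a squared logarithm, and this loss is optimal. \textit{(ii)} We deduce that the one-sample and two-sample problems are equivalent, and we describe the convergence of empirical measures in every Wasserstein distance. \textit{(iii)} We show that low-rank approximation rates slower than $r^{-1/2}$ pass to empirical OT without any loss (Theorem~\ref{thm-rank}). \textit{(iv)} We obtain a new sharp rate for the distance cost (Theorem~\ref{thm-monge}).

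\textbf{Notations.} Throughout, $\X$ and $\Y$ are compact metric spaces with Borel probability measures $\mu$ and $\nu$, and $c:\X\times\Y\to\mathbb{R}_+$ is continuous. The set of couplings is $\Pi(\mu,\nu)$. The empirical measures $\hat\mu_n,\hat\nu_n$ are built from independent samples $X_i\sim\mu$, $Y_i\sim\nu$. We write $[n]\eqdef\{1,\dots,n\}$ and $\mu(h)\eqdef\int h\,d\mu$. The letter $K$ denotes a universal constant that may change from line to line. Dependence on parameters is shown by subscripts.

\section{Background on Empirical and Low-rank Optimal Transport}
Let $\OT_c(\mu,\nu)\eqdef\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$. We study the bias
\[
b_n\eqdef\E\,\OT_c(\hat\mu_n,\hat\nu_n)-\OT_c(\mu,\nu).
\]
We define $b_n^\mu$ in the same way from $\OT_c(\hat\mu_n,\nu)$, and $b_n^\nu$ from $\OT_c(\mu,\hat\nu_n)$. Since $\OT_c$ is jointly convex, $b_n$ is nonincreasing and $0\leq b_n^\mu,b_n^\nu\leq b_n$.

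Let $f,g$ be continuous optimal dual potentials, and let $s(x,y)\eqdef c(x,y)-f(x)-g(y)\geq0$ be the slack. Then
\[
\int c\,d\pi-\OT_c(\mu,\nu)=\int s\,d\pi\quad\text{for }\pi\in\Pi(\mu,\nu),\qquad b_n=\E\,\OT_s(\hat\mu_n,\hat\nu_n).
\]
Unless stated otherwise we take $f,g$ to be $c$-conjugate. Their oscillations are then at most $\|c\|_\infty$, and $\|s\|_\infty\leq2\|c\|_\infty$.

The bias is the only nontrivial part of the estimation error. Indeed, the error equals $S_n+\OT_s(\hat\mu_n,\hat\nu_n)$, where $S_n\eqdef(\hat\mu_n-\mu)(f)+(\hat\nu_n-\nu)(g)$ is a centered i.i.d.\ average and the second term is nonnegative. Hence
\begin{equation}\label{eq-error}
\tfrac13\big(b_n+\E|S_n|\big)\leq\E\,\big|\OT_c(\hat\mu_n,\hat\nu_n)-\OT_c(\mu,\nu)\big|\leq b_n+\E|S_n|,
\end{equation}
and $\E|S_n|\leq\|c\|_\infty/\sqrt n$.

LOT minimizes the cost over couplings of the form $\sum_{k=1}^r\lambda_k\,\mu_k\otimes\nu_k$, where $\mu_k,\nu_k$ are probability measures. We use the version with uniform weights, as well as capacity-constrained OT~\cite{km}. Their approximation errors are
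\begin{align*}
\Drk_r&\eqdef\inf\Big\{\int s\,d\pi:\ \pi\in\Pi(\mu,\nu),\ \pi=\frac1r\sum_{k=1}^r\mu_k\otimes\nu_k\Big\},\\
\Dcap_r&\eqdef\inf\Big\{\int s\,d\pi:\ \pi\in\Pi(\mu,\nu),\ \pi\leq r\,\mu\otimes\nu\Big\}.
\end{align*}
Since $\nu_k\leq r\nu$, we have $\Dcap_r\leq\Drk_r$.

\section{Sample Complexity of OT as an Approximation Error}
\subsection{Isoperimetric Couplings}
For $A\subset\X$ and $B\subset\Y$, let $\cut_\pi(A,B)\eqdef\pi(A\times B^c)+\pi(A^c\times B)$. Under sampling, the mass of a set of measure $v$ fluctuates by about $\min(v,\sqrt{v/n})$. A coupling that survives sampling should send at least this much mass across each cut.

\begin{defn}
Let $r\geq1$ and $\phi_r(v)\eqdef\min(v,\sqrt{v/r})$. A coupling $\pi\in\Pi(\mu,\nu)$ is \emph{$r$-isoperimetric} if $\pi\leq r\,\mu\otimes\nu$ and
\[
\cut_\pi(A,B)\geq\phi_r(\nu(B))\quad\text{for all Borel sets $A,B$ with }\nu(B)\leq\tfrac12 .
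\]
We denote by $\Diso_r$ the infimum of $\int c\,d\pi-\OT_c(\mu,\nu)$ over these couplings.
\end{defn}

The constraints are linear in $\pi$ and involve neither the cost nor a metric. They hold for $\mu\otimes\nu$, and they weaken as $r$ grows. Exchanging the roles of $\mu$ and $\nu$ changes $r$ by at most a factor $8$ (Lemma~\ref{lem-basic}). Our main result says that these constraints are essentially the only obstruction. The proof is in Appendix~\ref{app-main}.

\begin{thm}\label{thm-main}
There is a universal constant $K$ such that the following holds for all $c$, $\mu$ and $\nu$.
\begin{enumerate}
\item[(a)] For every $n\geq1$, $\ \Diso_{448n}\leq\min(b_n^\mu,b_n^\nu)\leq b_n$.
\item[(b)] Let $r\geq1$ and $\delta,\eta\in(0,\frac12]$. If $n\geq K\delta^{-2}r\log^2(n/\eta)$, then
\[
b_n\leq(1+\delta)\,\Diso_r+2\eta\|c\|_\infty .
\]
\end{enumerate}
\end{thm}

To state this in terms of sample sizes, assume $\|c\|_\infty\leq1$ and $\varepsilon\in(0,1]$. Let $N(\varepsilon)\eqdef\min\{n:b_n\leq\varepsilon\}$ and $R(\varepsilon)\eqdef\inf\{r\geq1:\Diso_r\leq\varepsilon\}$. Then
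\[
N(\varepsilon)\geq R(\varepsilon)/448\qquad\text{and}\qquad N(2\varepsilon)\leq K\,R(\varepsilon)\log^2\big(2R(\varepsilon)/\varepsilon\big).
\]
No regularity or dimension is assumed, and rates faster than $n^{-1/2}$ are covered. Part (b) comes from a statement that involves no cost, proved in Appendix~\ref{app-sampling}.

\begin{prop}\label{prop-sampling}
Let $\pi$ be $r$-isoperimetric with density $p$ with respect to $\mu\otimes\nu$, and let $n,\delta,\eta$ be as in Theorem~\ref{thm-main}(b). With probability at least $1-\eta$, there is $P\in\mathbb{R}_+^{n\times n}$, with all row and column sums equal to $1/n$, such that
\[
|n^2P_{ij}-p(X_i,Y_j)|\leq\delta\,p(X_i,Y_j)\quad\text{for all }i,j.
\]
\end{prop}

The proof repairs the marginals with a signed flow along $\pi$. Solving a Poisson equation, as in~\cite{ast}, controls this flow only on average, whereas we need to control it on every edge. We therefore let an adversary reweight the edges, an idea familiar from maximum flow algorithms~\cite{ckmst}. The key step is that Nash's heat kernel argument~\cite{nash}, averaged over the starting point, gives the same bound for every reweighting.

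For matchings with bounded edge length in the unit square, the corresponding loss is known to be $\log^{3/2}$~\cite{ls}. Other spaces are worse, and the exponent $2$ cannot be lowered. See Appendix~\ref{app-sharp}.

\begin{prop}\label{prop-sharp}
Let $J\geq16$ and $r=4^J$. There are finite spaces, measures $\mu,\nu$ and a cost with values in $\{0,1\}$ such that $\Diso_{4r}=0$, while $b_n\geq1/(2\sqrt r)$ for all $n\leq r(J-1)^2/224$.
\end{prop}

In this example, Theorem~\ref{thm-main}(b) gives $b_n\leq n^{-10}$ for $n\geq KrJ^2$. The transition thus occurs at $n\asymp r\log^2r$.

\subsection{Consequences of the Characterization}
Combining the two parts of Theorem~\ref{thm-main} eliminates $\Diso$ and shows that knowing one marginal exactly barely reduces the bias.

\begin{coro}\label{cor-one}
Let $\delta,\eta\in(0,\frac12]$ and $n\geq K\delta^{-2}m\log^2(n/\eta)$. Then
\[
\max(b_n^\mu,b_n^\nu)\leq b_n\leq(1+\delta)\min(b_m^\mu,b_m^\nu)+2\eta\|c\|_\infty .
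\]
\end{coro}

This is a version of the lower complexity adaptation principle~\cite{hsm} that holds for each pair of measures. For instance, if $c$ is $L$-Lipschitz in $x$, then $b_m^\mu\leq L\,\E W_1(\hat\mu_m,\mu)$ whatever $\nu$ is.

For rates no faster than $n^{-1/2}$, the cut constraints can be dropped. The next two results are proved in Appendix~\ref{app-cor}.

\begin{coro}\label{cor-cap}
For all $n\geq1$ and $J\geq0$,
\[
\Dcap_n\leq b_n\qquad\text{and}\qquad\Diso_{47\cdot2^J}\leq\sum_{j=0}^J2^{(j-J)/2}\Dcap_{2^j}.
\]
Hence, for $0<a\leq\frac12$, we have $b_n\leq n^{-a+o(1)}$ if and only if $\Dcap_r\leq r^{-a+o(1)}$.
\end{coro}

For powers of a distance, the logarithm can be moved out of the sample size. This gives, for every exponent, a deterministic characterization of the kind obtained for $q=1$ in~\cite{boe}.

\begin{coro}\label{cor-wq}
Let $\X=\Y$ have diameter at most $1$, let $\mu=\nu$, and let $c=d_\X^q$ with $q\geq1$. For $n\geq2$,
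\[
\Diso_{448n}\leq\E\,W_q^q(\hat\mu_n,\mu)\leq K_q\big[(\log n)^{3q-1}\Diso_{448n}+n^{-10q}\big].
\]
\end{coro}

\section{From Low-rank Approximation to Sample Complexity}
With low-rank couplings the logarithm disappears. The construction of~\cite[Proposition 4]{sc} yields $b_n\leq\Drk_r+K\sqrt{r/n}\,\|c\|_\infty$. We show that the leftover mass can be absorbed by subsamples of size about $r$. Each subsample has exactly the law of a fresh sample, although it is strongly correlated with the imbalance of the blocks. The unit price of the leftover then drops from $\|c\|_\infty$ to about $b_r$. The proof is in Appendix~\ref{app-rank}.

\begin{thm}\label{thm-rank}
For all integers $1\leq r\leq n$,
\begin{equation}\label{eq-rec}
b_n\leq\Drk_r+K\sqrt{\frac rn}\;b_r+\frac{K\|c\|_\infty}{\sqrt n}.
\end{equation}
Consequently, for $0<a<\frac12$, $\ b_n\leq K_a\,n^{-a}\big(\|c\|_\infty+\max_{r\leq n}r^a\Drk_r\big)$.
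\end{thm}

A converse holds when the slack satisfies a relaxed triangle inequality. See Appendix~\ref{app-converse}.

\begin{prop}\label{prop-converse}
Assume that for some continuous optimal potentials, $s(x,y)\leq\Lambda\,[s(x,y')+s(x',y')+s(x',y)]$ for all $x,x',y,y'$. Then $\Drk_r\leq3\Lambda b_r$. In particular, for $0<a<\frac12$, $b_n=O(n^{-a})$ if and only if $\Drk_r=O(r^{-a})$.
\end{prop}

The assumption holds with $\Lambda=3^{q-1}$ in the setting of Corollary~\ref{cor-wq}. For the squared Euclidean cost, it holds with $\Lambda=3\beta/\alpha$ when a Brenier potential $\varphi$ satisfies $\alpha I\preceq\nabla^2\varphi\preceq\beta I$ on $\mathbb{R}^d$. Indeed, $s(x,y)$ then lies between $\alpha$ and $\beta$ times $|x-\nabla\varphi^*(y)|^2$.

\begin{rmq}\label{rmq-limits}
Rank alone does not characterize $b_n$ for all costs, and Theorem~\ref{thm-rank} fails if the weights $\lambda_k$ are left free. Appendix~\ref{app-converse} gives an example of each.
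\end{rmq}

\section{Sharp Rates for the Distance Cost}
To bound $\Drk_r$, we cluster the pairs of an optimal plan, as is done in~\cite{en,shr}, using a greedy construction of equal-mass cells in the spirit of~\cite{mm}. The proofs for this section are in Appendix~\ref{app-monge}.

\begin{prop}\label{prop-param}
Let $\Gamma$ be the support of an optimal plan and $0<\alpha<k$. Let $\Sigma$ be a metric space covered, for each $i\geq1$, by $i$ Borel sets of diameter at most $D\,i^{-1/k}$. Assume that a Borel map $z:\Gamma\to\Sigma$ satisfies
\[
c(x,y')+c(x',y)-c(x,y)-c(x',y')\leq L\,d_\Sigma\big(z(x,y),z(x',y')\big)^\alpha
\]
for all $(x,y),(x',y')\in\Gamma$. Then $\Drk_r\leq\frac{LD^\alpha}{2(1-\alpha/k)}\,r^{-\alpha/k}$. If $k>2\alpha$, then $b_n=O(n^{-\alpha/k})$.
\end{prop}

The choice $z=x$, $\alpha=1$ recovers the rate of~\cite{hsm} for Lipschitz costs. For the squared Euclidean cost, Minty's choice $z=x+y$, $\alpha=2$ recovers the rate $n^{-2/d}$ of~\cite{chizat}. For the distance cost, the bounds we know of are $n^{-1/d}$ in general and $n^{-2/d}$ for separated supports~\cite{mnw}. Taking for $z$ a point of a cross-section of the transport rays saves one dimension.

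\begin{thm}\label{thm-monge}
Let $d\geq6$, and let $\mu,\nu$ be supported in the unit ball of $\mathbb{R}^d$. Assume that some optimal plan for $c(x,y)=|x-y|$ is supported in $\{|x-y|\geq\tau\}$, with $\tau>0$. Then
\[
\E\,\big|W_1(\hat\mu_n,\hat\nu_n)-W_1(\mu,\nu)\big|\leq K_{d,\tau}\,n^{-2/(d-1)}.
\]
If in addition $\mu$ and $\nu$ have bounded densities, the reverse inequality holds with a positive constant depending on $(\mu,\nu)$.
\end{thm}

This covers all pairs with disjoint supports. It also covers a measure and any nontrivial translate of it, however much they overlap. The dimension $d-1$ also appears in the entropic approximation error for this cost~\cite{nz}.

\paragraph{Conclusion.} The statistical error of empirical OT is an approximation error. The relevant couplings are the isoperimetric ones, the loss in the sample size is $\log^2$, and low-rank couplings give bounds with no such loss. Our results concern the plug-in estimator. They do not exclude faster estimators that exploit, for example, smooth densities. We leave open whether Theorem~\ref{thm-rank} holds with $\Dcap$ in place of $\Drk$.

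\clearpage
\appendix
\section*{Supplementary materials}

\section{On Isoperimetric Couplings}
Let $\pi\in\Pi(\mu,\nu)$ have density $p$. After discarding null sets, $p(x,\cdot)$ and $p(\cdot,y)$ are probability densities for all $x$ and $y$. Set
\[
P_x(B)\eqdef\int_Bp(x,y)\,d\nu(y),\qquad\omega(t)\eqdef\min(t,1-t),\qquad\cE_\pi(B)\eqdef\int\omega(P_x(B))\,d\mu(x).
\]
Then $\cE_\pi(B)=\cE_\pi(B^c)=\min_A\cut_\pi(A,B)$. The cut constraints therefore read $\cE_\pi(B)\geq\phi_r(\omega(\nu(B)))$ for all $B$. The function $\phi_r$ is increasing and $1$-Lipschitz, and $v\leq\sqrt r\,\phi_r(v)$ on $[0,1]$.

\begin{lemma}\label{lem-basic}
(i) Assume $\pi\leq\rho\,\mu\otimes\nu$. Then $\cE_\pi(B)=\nu(B)$ whenever $\nu(B)\leq\frac1{2\rho}$. Hence $\pi$ is $r$-isoperimetric, for $r\geq\rho$, as soon as $\cE_\pi(B)\geq\sqrt{\nu(B)/r}$ for $\frac1{2\rho}\leq\nu(B)\leq\frac12$.

(ii) If $\pi$ is $r$-isoperimetric, its transpose in $\Pi(\nu,\mu)$ is $8r$-isoperimetric.
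\end{lemma}
\begin{proof}
(i) If $\nu(B)\leq\frac1{2\rho}$, then $P_x(B)\leq\frac12$, so $\omega(P_x(B))=P_x(B)$.

(ii) Let $v=\mu(A)\in[\frac1{2r},\frac12]$. We have $\cut_\pi(A,B)\geq|v-\nu(B)|$. So either $\cut_\pi(A,B)\geq v/2$ or $\omega(\nu(B))\geq v/2$. In both cases $\cut_\pi(A,B)\geq\phi_r(v/2)\geq\sqrt{v/(8r)}$. Now apply (i).
\end{proof}

In the next two lemmas, $\Y$ is finite, each point has $\nu$-mass at least $1/N$, and $\pi$ is $r$-isoperimetric, with $N\geq\max(r,3)$. We assume $|\Y|\geq2$, the other case being trivial.

Put $w(y,y')\eqdef\int P_x(y)P_x(y')\,d\mu(x)$. An edge is an unordered pair $e=\{y,y'\}$ of distinct points with $w_e\eqdef w(y,y')>0$. The total weight of the edges leaving $B$ is $w(\partial B)=\int P_x(B)(1-P_x(B))\,d\mu(x)$, so
\begin{equation}\label{eq-w}
\tfrac12\phi_r(\omega(\nu(B)))\leq\tfrac12\cE_\pi(B)\leq w(\partial B)\leq\cE_\pi(B).
\end{equation}
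In particular the graph is connected. A flow is an antisymmetric function $F(y,y')$ supported on the edges. Its divergence is the signed measure $y\mapsto\sum_{y'}F(y,y')$.

\begin{lemma}\label{lem-flow}
There is a measurable family of flows $(F_x)_{x\in\X}$, with divergences $P_x-\nu$, such that for every edge $e$,
\[
\int F_x(e)^2\,d\mu(x)\leq Kr\log N\;w_e^2\qquad\text{and}\qquad\sup_x|F_x(e)|\leq Kr\sqrt{\log N}\;w_e .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: duality.} Call a square-integrable family admissible if it has the required divergences. The vectors that dominate $(w_e^{-2}\int F_x(e)^2d\mu)_e$ for some admissible $F$ form a convex set. Suppose that this set contains no vector with all coordinates below $M$. By separation, there are $\ell_e\geq0$ with $\sum_ew_e\ell_e=1$ such that
\[
\Phi_\ell(F)\eqdef\sum_e\frac{\ell_e}{w_e}\int F_x(e)^2\,d\mu(x)\geq M\quad\text{for all admissible }F.
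\]
Averaging $\ell$ with a constant vector makes it positive, at the price of replacing $M$ by $M/2$. For the first bound, it thus suffices to fix $\ell>0$ with $\sum_ew_e\ell_e=1$ and to find an admissible $F$ with $\Phi_\ell(F)\leq Kr\log N$.

\emph{Step 2: electrical flows.} Define conductances $\kappa_e\eqdef w_e/\ell_e$, and
\[
Lh(y)\eqdef\frac1{\nu(y)}\sum_{y'}\kappa_{yy'}(h(y)-h(y')),\qquad\mathcal D(h)\eqdef\langle h,Lh\rangle_{L^2(\nu)}=\sum_e\kappa_e|\nabla_eh|^2,
\]
where $|\nabla_eh|=|h(y)-h(y')|$. Solve $Lu_x=p(x,\cdot)-1$ and put $F_x(y,y')\eqdef\kappa_{yy'}(u_x(y)-u_x(y'))$. This family is admissible. Let
\[
h_{x,t}\eqdef e^{-tL}p(x,\cdot),\qquad Z(t)\eqdef\int\mathrm{Var}_\nu(h_{x,t})\,d\mu(x).
\]
By the spectral theorem,
\begin{equation}\label{eq-Z}
\Phi_\ell(F)=\int\mathcal D(u_x)\,d\mu=2\int_0^\infty Z(t)\,dt,\qquad Z'(t)=-2\int\mathcal D(h_{x,t})\,d\mu .
\end{equation}
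The semigroup is Markov and preserves $\nu$. So $h_{x,t}$ is a probability density bounded by $r$, and
\begin{equation}\label{eq-avg}
\int h_{x,t}(y)\,d\mu(x)=1\quad\text{for all }y,t.
\end{equation}

\emph{Step 3: a Nash inequality.} Let $h$ be a probability density with $h\leq r$, and let $a_0$ be a median of $h$ under $\nu$. Then $a_0\leq2$. Writing $v_a\eqdef\omega(\nu(h>a))$, we have
\[
\mathrm{Var}_\nu(h)\leq\nu\big((h-a_0)^2\big)=2\int_0^r|a-a_0|\,v_a\,da .
\]
If $a_0\leq a\leq r$, then $av_a\leq1$, which gives $av_a\leq\sqrt{ra}\,\phi_r(v_a)$. If $a<a_0$, then $|a-a_0|v_a\leq2\sqrt r\,\phi_r(v_a)$. In both cases, by~\eqref{eq-w},
\[
|a-a_0|\,v_a\leq2\sqrt{r(a+4)}\;w(\partial\{h>a\}).
\]
Integrating in $a$ yields
\[
\mathrm{Var}_\nu(h)\leq4\sqrt r\sum_{e=\{y,y'\}}w_e\,|\nabla_eh|\,\sqrt{h(y)+h(y')+4}.
\]
Apply this to $h_{x,t}$, integrate in $x$, and use Cauchy--Schwarz in $(x,e)$. By~\eqref{eq-avg},
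\[
Z(t)^2\leq16r\int\mathcal D(h_{x,t})\,d\mu\;\cdot\;6\sum_ew_e\ell_e=-48r\,Z'(t).
\]
Since $Z(0)\leq r$, we obtain $Z(t)\leq48r/(48+t)$, whatever $\ell$ is.

\emph{Step 4: large times.} For any function $h$ with median $a_0$, by~\eqref{eq-w} and Cauchy--Schwarz,
\[
\nu(|h-a_0|)=\int_{\mathbb R}v_a\,da\leq2\sqrt r\sum_ew_e|\nabla_eh|\leq2\sqrt{r\,\mathcal D(h)}.
\]
All atoms of $\nu$ are at least $1/N$, so $\mathrm{Var}_\nu(h)\leq N\nu(|h-a_0|)^2\leq4rN\,\mathcal D(h)$. Thus $Z'\leq-Z/T$ with $T\eqdef2rN$, and
\[
\int_0^\infty Z\,dt\leq48r\log(1+T)+TZ(T)\leq Kr\log N .
\]
By~\eqref{eq-Z} and Step 1, some admissible family $F$ satisfies the first bound on every edge.

\emph{Step 5: the uniform bound.} The kernel $k(x,x')\eqdef\int p(x,y)p(x',y)\,d\nu(y)$ is symmetric, is bounded by $r$, and has $\mu$-integral $1$ in each variable. Put
\[
\tilde F_x(y,y')\eqdef\int k(x,x')F_{x'}(y,y')\,d\mu(x')+w(y,y')\big(p(x,y)-p(x,y')\big).
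\]
With $Q_x\eqdef\int k(x,x')P_{x'}\,d\mu(x')$, the two terms have divergences $Q_x-\nu$ and $P_x-Q_x$. So $\tilde F$ is admissible.

On an edge $e$, the first term has $L^2(\mu)$-norm at most $\|F_\cdot(e)\|_{L^2(\mu)}$ by Jensen's inequality. By Cauchy--Schwarz, it is bounded pointwise by $\sqrt r\,\|F_\cdot(e)\|_{L^2(\mu)}$. The second term has $L^2(\mu)$-norm at most $\sqrt{2r}\,w_e$ and is bounded by $rw_e$. Hence $\tilde F$ satisfies both bounds.
\end{proof}

We use two standard inequalities~\cite{lt}. Let $\varepsilon_i$ be independent random signs and $q\geq1$. For a bounded countable class $\mathcal H$ and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$, symmetrization and contraction give
\begin{equation}\label{eq-contract}
\Big\|\sup_{h\in\mathcal H}|(\hat\mu_n-\mu)(\psi\circ h)|\Big\|_q\leq4\,\Big\|\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_ih(X_i)\Big|\Big\|_q .
\end{equation}
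For one function, Bernstein's inequality gives
\[
\Big\|\frac1n\sum_i\varepsilon_ih(X_i)\Big\|_q\leq K\Big(\|h\|_{L^2(\mu)}\sqrt{\frac qn}+\|h\|_\infty\frac qn\Big).
\]

\begin{lemma}\label{lem-oneside}
Let $\delta\in(0,\frac12]$ and $K_0\delta^{-2}r\log^2N\leq n\leq N$, where $K_0$ is a large universal constant. With probability at least $1-1/N$, there is a $64r$-isoperimetric coupling of the uniform measure on $[n]$ and $\nu$ whose density $p'$ satisfies $|p'(i,y)-p(X_i,y)|\leq\delta\,p(X_i,y)$ for all $i,y$.
\end{lemma}
\begin{proof}
Write $\cE=\cE_\pi$, take $q=3\log N$, and let
\[
W\eqdef\max_{0<\nu(B)\leq1/2}\frac1{\cE(B)}\Big|\frac1n\sum_i\varepsilon_iP_{X_i}(B)\Big|.
\]
The number $P_x(B)-\nu(B)$ is the flux of $F_x$ out of $B$. Since $w(\partial B)\leq\cE(B)$ and $\nu(B)\leq\sqrt r\,\cE(B)$,
\[
W\leq\max_e\Big|\frac1n\sum_i\varepsilon_i\frac{F_{X_i}(e)}{w_e}\Big|+\sqrt r\,\Big|\frac1n\sum_i\varepsilon_i\Big|.
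\]
There are at most $N^2$ edges, $N^{2/q}\leq2$, and $qr\leq n$. Lemma~\ref{lem-flow} and Bernstein's inequality give $\|W\|_q\leq K\sqrt{r/n}\log N\leq\delta/48$.

Let $\hat\cE(B)\eqdef\frac1n\sum_i\omega(P_{X_i}(B))$. We claim that with probability at least $1-1/N$, for all $B$,
\begin{equation}\label{eq-two}
\Big|\frac1n\sum_iP_{X_i}(B)-\nu(B)\Big|\leq\frac\delta2\,\cE(B)\qquad\text{and}\qquad\hat\cE(B)\geq\frac12\,\cE(B).
\end{equation}
Both statements are invariant under complementation, so assume $0<\nu(B)\leq\frac12$. We use that a variable exceeds three times its $L^q$-norm with probability at most $N^{-3}$.

The first statement follows from~\eqref{eq-contract}, applied with $\psi(t)=t$ to the functions $P_\cdot(B)/\cE(B)$. It implies the second when $\nu(B)\leq\frac1{2r}$, since then $\omega(P_x(B))=P_x(B)$.

The remaining sets satisfy $\frac1{2r}\leq\cE(B)\leq\frac12$. For each dyadic $\beta$ in this range, apply~\eqref{eq-contract} with $\psi=\omega$ to the functions $P_\cdot(B)$ with $\beta/2<\cE(B)\leq\beta$. Outside an event of probability $N^{-3}$, all these sets satisfy
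\[
|\hat\cE(B)-\cE(B)|\leq12\beta\|W\|_q\leq\cE(B)/2 .
\]
There are at most $\log_2(2r)$ values of $\beta$, so a union bound proves the claim.

Assume~\eqref{eq-two}. Consider the undirected bipartite network on $[n]\sqcup\Y$ with capacities $\delta P_{X_i}(y)/n$. Put demand $0$ at each $i$, and demand $\nu(y)-\frac1n\sum_iP_{X_i}(y)$ at each $y$. The demands sum to zero. A vertex set $I\sqcup B$ has boundary capacity at least $\delta\hat\cE(B)$, which by~\eqref{eq-two} is at least the absolute value of its demand. By the max-flow min-cut theorem, a feasible flow $G_{iy}$ exists.

Then $\pi'(i,y)\eqdef P_{X_i}(y)/n+G_{iy}$ has the required marginals and density bounds. Its density is at most $2r$, and $\cE_{\pi'}\geq(1-\delta)\hat\cE\geq\cE/4$. For $\frac1{4r}\leq\nu(B)\leq\frac12$ this gives $\cE_{\pi'}(B)\geq\sqrt{\nu(B)/(64r)}$. Lemma~\ref{lem-basic}(i) concludes.
\end{proof}

\section{Proofs}
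\subsection{Proof of Proposition~\ref{prop-sampling}}\label{app-sampling}
We first replace $\Y$ by a finite set of polynomial size. The hypothesis implies $n\geq\max(r,1/\delta)$. Let $\theta\eqdef\eta/(K_1n)$, with $K_1$ a large universal constant, and $N\eqdef\lceil\theta^{-6}\rceil$. All constants in $O(\cdot)$ below are universal and independent of $K_1$.

Draw $Y'_1,\dots,Y'_N$ i.i.d.\ from $\nu$, and let
\[
D(x)\eqdef\frac1N\sum_jp(x,Y'_j),\qquad G\eqdef\{x:|D(x)-1|\leq\theta\},\qquad P^*_y(A)\eqdef\int_Ap(x,y)\,d\mu(x).
\]
Chebyshev's inequality gives $\E\,\mu(G^c)\leq r/(N\theta^2)$. Set
\[
V\eqdef\sup_A\Big|\frac1N\sum_j\omega(P^*_{Y'_j}(A))-\int\omega(P^*_y(A))\,d\nu(y)\Big|.
\]
As $L^1(\mu)$ is separable, the supremum may be restricted to a countable family. By~\eqref{eq-contract},
\[
\E V\leq4\int\E\Big|\frac1N\sum_j\varepsilon_jp(x,Y'_j)\Big|\,d\mu(x)\leq4\sqrt{r/N}.
\]
By Markov's inequality, with probability $1-O(\theta)$ we have $r\mu(G^c)\leq\theta$ and $V\leq\theta$. Fix such a draw.

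On $\X\times[N]$, consider the probability measures
\[
\pi_N(dx,j)\eqdef\frac{p(x,Y'_j)}N\,\mu(dx),\qquad\pi'(dx,j)\eqdef\frac{p(x,Y'_j)}{ND(x)}\,\mu'(dx),\qquad\text{where }\mu'\eqdef\mu(\,\cdot\mid G).
\]
They differ by $O(\theta)$ in total variation. The first marginal of $\pi'$ is $\mu'$. Since $\int_{G^c}p(x,Y'_j)\,d\mu\leq\theta$, its second marginal $\nu'$ satisfies $N\nu'(j)=1+O(\theta)$ for every $j$. The density of $\pi'$ with respect to $\mu'\otimes\nu'$ is therefore $(1+O(\theta))\,p(x,Y'_j)\leq2r$.

Let $v=\mu'(A)\in[\frac1{4r},\frac12]$ and $B\subset[N]$. Using $V\leq\theta$ and Lemma~\ref{lem-basic}(ii) for $\pi$,
\[
\cut_{\pi'}(A,B)\geq\frac1N\sum_j\omega(P^*_{Y'_j}(A))-O(\theta)\geq\phi_{8r}(v)-O(\theta)\geq\sqrt{v/(32r)}.
\]
The last step uses $\phi_{8r}(v)=\sqrt{v/(8r)}\geq1/(6r)$ and $\theta\leq1/(K_1r)$. By Lemma~\ref{lem-basic}, the transpose of $\pi'$ is $32r$-isoperimetric, and $\pi'$ is $256r$-isoperimetric.

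Now draw $X_i\sim\mu'$ and $J_i\sim\nu'$ independently, for $i\leq n$. Apply Lemma~\ref{lem-oneside} to $\pi'$ and the $X_i$, with parameters $\delta/8$ and $2N$. Transpose the resulting coupling by Lemma~\ref{lem-basic}(ii), and apply Lemma~\ref{lem-oneside} again, to the $J_i$. Both applications are allowed because $\log(2N)\leq K\log(n/\eta)$. The three multiplicative errors combine to at most $\delta$. Hence the points $(X_i,Y'_{J_i})_{i\leq n}$ satisfy the conclusion of the proposition with probability at least $1-1/N$.

Replacing $\mu'$ by $\mu$, and $\nu'$ by the uniform measure on $[N]$, changes this probability by $O(n\theta)$. After this replacement, average over the $Y'_j$. The $J_i$ are distinct with probability at least $1-n^2/N$. Conditionally on this event, $(X_i,Y'_{J_i})_{i\leq n}$ has law $(\mu\otimes\nu)^{\otimes n}$. The total failure probability is $O(n\theta)\leq\eta$. \qed

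\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}
Let $S$ be binomial with parameters $n$ and $v\in[\frac1{2n},\frac12]$. Its variance satisfies $\sigma^2\geq nv/2\geq\frac14$, and its fourth central moment is at most $3\sigma^4+\sigma^2\leq7\sigma^4$. H\"older's inequality gives
\begin{equation}\label{eq-bin}
\E|S-nv|\geq\sigma/\sqrt7\geq\sqrt{nv/14}.
\end{equation}

(a) Choose an optimal $\hat\pi\in\Pi(\mu,\hat\nu_n)$ measurably~\cite[Corollary 5.22]{villani}, and let $\bar\pi\eqdef\E\hat\pi$. This is a coupling of $\mu$ and $\nu$ with cost $\OT_c(\mu,\nu)+b_n^\nu$. Every atom of $\hat\nu_n$ has mass at least $1/n$, so $\hat\pi\leq n\,\mu\otimes\hat\nu_n$, and thus $\bar\pi\leq n\,\mu\otimes\nu$. For $v=\nu(B)\in[\frac1{2n},\frac12]$,
\[
\cut_{\bar\pi}(A,B)\geq\E|\hat\nu_n(B)-\mu(A)|\geq\tfrac12\E|\hat\nu_n(B)-v|\geq\sqrt{v/(56n)}.
\]
By Lemma~\ref{lem-basic}(i), $\bar\pi$ is $56n$-isoperimetric. Exchanging the marginals and using Lemma~\ref{lem-basic}(ii) gives the bound for $b_n^\mu$.

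(b) Let $\pi$ be $r$-isoperimetric. On the event of Proposition~\ref{prop-sampling}, since $s\geq0$,
\[
\OT_s(\hat\mu_n,\hat\nu_n)\leq\frac{1+\delta}{n^2}\sum_{i,j}p(X_i,Y_j)\,s(X_i,Y_j).
\]
The right side has mean $(1+\delta)\int s\,d\pi$. Outside this event we use $\OT_s\leq2\|c\|_\infty$. Taking the infimum over $\pi$ concludes. \qed

\subsection{Proof of Proposition~\ref{prop-sharp}}\label{app-sharp}
We use a series-parallel graph of diamond type. Let $G_0$ be one edge from a source to a sink. The graph $G_k$ has a source, a middle vertex and a sink. Two parallel \emph{left} copies of $G_{k-1}$ join the source to the middle vertex, and two parallel \emph{right} copies join the middle vertex to the sink. Thus $G_k$ has $4^k$ edges, and any two of these three vertices are joined by $2^k$ edge-disjoint paths.

Let $\X$ be the set of edges of $G_J$, with $\mu$ uniform. Let $\Y$ be its set of vertices, with $\nu(y)=\deg(y)/(2r)$. Put $c(x,y)=0$ if $y$ is an endpoint of $x$, and $c(x,y)=1$ otherwise. Let $\pi$ send half of each edge to each of its endpoints. It has cost zero and density at most $r$. Moreover $\cE_\pi(B)=|\partial B|/(2r)$, where $|\partial B|$ is the number of edges leaving $B$.

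\emph{Isoperimetry.} We claim that if $B$ avoids the source and the sink of $G_k$, its degrees sum to at most $2|\partial B|^2$. This is clear if $k=0$ or $|\partial B|\geq2^k$. Otherwise the middle vertex is not in $B$, and we add the inductive bounds for the four copies.

Now let $B$ be any set of vertices of $G_J$. Either $|\partial B|\geq2^J$, or the source and the sink are on the same side and the claim applies to $B$ or $B^c$. In both cases $\omega(\nu(B))\leq|\partial B|^2/r$. So $\pi$ is $4r$-isoperimetric and $\Diso_{4r}=0$.

\emph{An overloaded set.} Given $B$, let $\sigma(x)$ be $1$, $0$ or $-1$ according as the edge $x$ has two, one or no endpoints in $B$. Then $\nu(B)=(1+\mu(\sigma))/2$, and
\begin{equation}\label{eq-hall}
2\,\OT_c(\hat\mu_n,\nu)\geq2\big[\hat\mu_n(\sigma=1)-\nu(B)\big]=(\hat\mu_n-\mu)(\sigma)-\hat\mu_n(\sigma=0).
\end{equation}
We build $B$ from the sample. For a copy $H$ of some $G_k$, viewed as a set of edges, let $D(H)\eqdef(\hat\mu_n-\mu)(H)$. For $k\geq1$, let $D_L(H)$ and $D_R(H)$ be the contributions of its left and right halves.

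Put the source of $G_J$ in $B$ and its sink outside, and declare $G_J$ active. Then treat each active copy $H$ of level $k\geq1$ as follows.
\begin{itemize}
\item If $D(H)\geq0$, put all vertices of its left half in $B$, and activate its two right copies.
\item Otherwise, put all vertices of its right half outside $B$, and activate its two left copies.
\end{itemize}
The active copies of level $0$ are exactly the edges with $\sigma=0$, and
\[
(\hat\mu_n-\mu)(\sigma)=\frac12\sum_{H\text{ active, of level}\geq1}\big(|D(H)|+D_L(H)-D_R(H)\big).
\]
Whether $H$ is active depends only on the sample counts of the copies strictly containing it. Given these counts, $D_L(H)-D_R(H)$ has mean zero.

The joint law of the counts of $H$ and of its ancestors is the same for all $4^{J-k}$ copies of level $k$. For each value of this sequence of counts, exactly $2^{J-k}$ of the positions would be active. Hence, for any function $h$,
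\[
\E\sum_{H\text{ active, of level }k}h(\hat\mu_n(H))=2^{J-k}\,\E\,h\big(\mathrm{Bin}(n,4^{k-J})/n\big).
\]
Let $n\geq r$. By~\eqref{eq-bin}, each level $1\leq k\leq J-1$ contributes at least $1/\sqrt{14n}$ to $\E\sum|D(H)|$. Level $0$ gives $\E\,\hat\mu_n(\sigma=0)=1/\sqrt r$. So by~\eqref{eq-hall},
\[
b_n\geq b_n^\mu\geq\frac{J-1}{4\sqrt{14n}}-\frac1{2\sqrt r}\geq\frac1{2\sqrt r}\qquad\text{for }r\leq n\leq\frac{r(J-1)^2}{224}.
\]
This range contains $n=r$ because $J\geq16$. Smaller $n$ follow by monotonicity. \qed

\subsection{Proofs of Corollaries~\ref{cor-cap} and~\ref{cor-wq}}\label{app-cor}
\begin{proof}[Proof of Corollary~\ref{cor-cap}]
The coupling $\bar\pi$ of Appendix~\ref{app-main} shows that $\Dcap_n\leq b_n$.

Next, take couplings $\pi_j\leq2^j\mu\otimes\nu$, and let $\pi\eqdef W^{-1}\sum_{j=0}^J2^{j/2}\pi_j$, where $W\eqdef\sum_{j=0}^J2^{j/2}$. We have $W\geq2^{J/2}$, $4W^2\leq47\cdot2^J$ and $\pi\leq2^J\mu\otimes\nu$. For $v=\nu(B)\in[2^{-J-1},\frac12]$, choose $0\leq j\leq J$ with $\frac14\leq2^jv\leq\frac12$. By Lemma~\ref{lem-basic}(i),
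\[
\cE_\pi(B)\geq\frac{2^{j/2}}W\,\cE_{\pi_j}(B)=\frac{2^{j/2}v}W\geq\frac{\sqrt v}{2W}.
\]
So $\pi$ is $47\cdot2^J$-isoperimetric, which proves the second inequality. The equivalence follows from Theorem~\ref{thm-main}(b) with $\delta=\frac12$ and $\eta=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-wq}]
Here $\E W_q^q(\hat\mu_n,\mu)=b_n^\mu$, so the lower bound is Theorem~\ref{thm-main}(a).

Let $\eta=n^{-11q}$ and $k=\lceil K_q\log^2n\rceil$. Theorem~\ref{thm-main}(b) gives $b^\mu_{kn}\leq2\Diso_{448n}+2\eta$. Put $t=1/k$ and $\tilde\mu\eqdef t\hat\mu_n+(1-t)\mu$. This is the conditional mean of $\hat\mu_{kn}$ given its first $n$ points, so $\E W_q^q(\tilde\mu,\mu)\leq b^\mu_{kn}$.

Fix the sample, and let $Q$ be the Markov kernel of an optimal plan from $\tilde\mu$ to $\mu$. Iterating $\mu=\tilde\mu Q$ gives
\[
\mu=\sum_{i\geq1}t(1-t)^{i-1}\hat\mu_nQ^i,\qquad\text{and hence}\qquad\sum_{i\geq0}(1-t)^i\hat\mu_nQ^i=k\tilde\mu .
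\]
Run the chain $Q$ from $Z_0\sim\hat\mu_n$ for an independent geometric number $G\geq1$ of steps, with mean $k$. The first identity gives $Z_G\sim\mu$. The second gives $\E\sum_{i=1}^Gd_\X(Z_{i-1},Z_i)^q=k\,W_q^q(\tilde\mu,\mu)$.

Let $T\eqdef\lceil k\log(1/\eta)\rceil$, so that $\mathbb P(G>T)\leq\eta$. H\"older's inequality on $\{G\leq T\}$ yields
\[
W_q^q(\hat\mu_n,\mu)\leq T^{q-1}k\,W_q^q(\tilde\mu,\mu)+\eta .
\]
Taking expectations concludes, since $T^{q-1}k\leq K_q(\log n)^{3q-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rank}}\label{app-rank}
Let $\mathrm{Po}_m$ be the law of two independent Poisson variables of mean $m$. The following lemma handles a single block.

\begin{lemma}\label{lem-poisson}
There are universal constants $C$ and $m_0$ with the following property. For every integer $m\geq m_0$, with $L\eqdef C\sqrt m$, there is a coupling of $U\sim\mathrm{Po}_m$ and $V\sim\mathrm{Po}_1$ such that $V\leq U$ coordinatewise and
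\[
U-L\,\E[V\mid U]=t(U)\,(1,1)\quad\text{for some }t(U)\geq0 .
\]
\end{lemma}
\begin{proof}
Let $D=U_1-U_2$. For $m\geq4$ and $\lambda\geq0$,
\[
\E\,e^{\lambda D/\sqrt m}=\exp\big(2m(\cosh(\lambda/\sqrt m)-1)\big)\leq\exp(4e^{\lambda/2}),
\]
because the middle expression decreases in $m$. For an integer $k\geq1$, the choice $\lambda=2\log k$ gives
\[
\mathbb P\big(D>(k-1)\sqrt m\big)\leq e^{4k}k^{2-2k}\leq C_0/k!,
\]
with $C_0\geq1$ universal. Set $C\eqdef2e^2C_0$.

We distribute the masses $\mathrm{Po}_1(v)$, $v\neq0$, among pairs $(u,v)$ with $v\leq u$. There are three steps, each symmetric under exchange of the two coordinates. The notation $o(1)$ refers to $m\to\infty$ and is uniform in $u$.

\emph{Step 1: absorbing the imbalance.} If $D=u_1-u_2>0$, let $k=\lceil D/\sqrt m\rceil$, and give $v=(k,0)$ the conditional probability $D/(Lk)\leq1/C$ given $U=u$. Proceed symmetrically if $D<0$. This contributes $(D^+,D^-)$ to $L\,\E[V\mid U=u]$. The mass used at $(k,0)$ is at most $C_0/(Ck!)=\frac12\mathrm{Po}_1(k,0)$.

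\emph{Step 2: large values.} If $|v|_\infty>m/2$, place all the unused mass of $v$ at $u=v+(m,m)$. At the same $u$, place $|v_1-v_2|$ times this mass on $(0,1)$ if $v_1>v_2$, and on $(1,0)$ if $v_1<v_2$. The resulting contribution to $\E[V\mid U=u]$ is a multiple of $(1,1)$.

We use $m!\leq e\sqrt m\,(m/e)^m$ and $\frac{mi}{m+i}\geq\frac12\min(m,i)$. For $k\geq0$ they give
\[
\frac{e^{-m}m^{m+k}/(m+k)!}{e^{-1}/k!}\geq\frac1{\sqrt m}\prod_{i=1}^k\frac{mi}{m+i}\geq\frac{2^{k-4}}{\sqrt m}.
\]
Hence $\mathrm{Po}_1(v)/\mathrm{Po}_m(u)\leq256\,m\,2^{-|v|_\infty}$. Both the conditional probability and the conditional mean created by this step are therefore $o(1)$. The total mass it uses at $(1,0)$ and $(0,1)$ is also $o(1)$, so this mass is available.

\emph{Step 3: the other values.} Let $\mathcal G\eqdef\{u:\min(u_1,u_2)\geq m/2\}$, so that $\mathrm{Po}_m(\mathcal G)=1-o(1)$. Spread the unused mass of each remaining $v\neq0$ over $u\in\mathcal G$, proportionally to $\mathrm{Po}_m(u)$. This uses conditional probability at most $1-e^{-2}+o(1)$. By symmetry, it contributes a multiple of $(1,1)$ to $\E[V\mid U=u]$, with coefficient at most $1+o(1)$.

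For large $m$, the conditional probabilities sum to at most $1/C+1-e^{-2}+o(1)<1$. Assign the rest to $v=0$. Then $U$ has law $\mathrm{Po}_m$. Each $v\neq0$ has received exactly its mass, so $V$ has law $\mathrm{Po}_1$. Finally,
\[
u-L\,\E[V\mid U=u]=\big(\min(u_1,u_2)-L\beta(u)\big)(1,1),
\]
where $\beta=0$ outside $\mathcal G$ and $\beta\leq2$ on $\mathcal G$. This is nonnegative once $2L\leq m/2$.
\end{proof}

\emph{Poissonization.} Let $H\eqdef\|s\|_\infty$. For finite measures $\alpha,\beta$ with masses $|\alpha|,|\beta|$, define
\[
T(\alpha,\beta)\eqdef\inf_\gamma\Big\{\int s\,d\gamma+H\big(|\alpha|+|\beta|-2|\gamma|\big)\Big\},
\]
where $\gamma\geq0$ has marginals at most $\alpha$ and $\beta$. The functional $T$ is positively homogeneous and subadditive. It equals $\OT_s$ when $|\alpha|=|\beta|$, since a partial plan can be completed at unit cost at most $H$. Adding or removing a unit atom changes it by at most $H$.

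Let $\tilde b_n\eqdef\frac1n\E\,T(\mathcal N,\mathcal N')$, where $\mathcal N,\mathcal N'$ are independent Poisson processes with intensities $n\mu,n\nu$. Realizing them as initial segments of the i.i.d.\ sequences gives
\begin{equation}\label{eq-depoisson}
|\tilde b_n-b_n|\leq2H/\sqrt n .
\end{equation}

\emph{The recursion.} Let $\pi=\frac1r\sum_k\mu_k\otimes\nu_k\in\Pi(\mu,\nu)$ and $m\geq m_0$. Independently for each $k$:
\begin{itemize}
\item draw $(U^k,V^k)$ from Lemma~\ref{lem-poisson};
\item draw $U^k_1$ points from $\mu_k$ and $U^k_2$ points from $\nu_k$;
\item select $V^k_1$ of the former and $V^k_2$ of the latter, uniformly at random.
\end{itemize}
All the points form independent Poisson processes $(\mathcal N,\mathcal N')$ with intensities $mr\mu$ and $mr\nu$. The selected points form independent Poisson processes $(\mathcal S,\mathcal S')$ with intensities $r\mu$ and $r\nu$.

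Let $\mathcal F$ be generated by the $U^k$ and all the points. Let $\hat\mu^k,\hat\nu^k$ be the normalized empirical measures of block $k$. Both exist whenever $t(U^k)>0$. By Lemma~\ref{lem-poisson},
\[
(\mathcal N,\mathcal N')=L\,\E[(\mathcal S,\mathcal S')\mid\mathcal F]+\sum_{k=1}^rt(U^k)\,(\hat\mu^k,\hat\nu^k).
\]
The conditional expectation is a finite convex combination. Apply $T$, use the product coupling in each block, and take expectations. As $\E\,t(U^k)\leq m$, we obtain
\[
mr\,\tilde b_{mr}\leq Lr\,\tilde b_r+m\sum_k\int s\,d(\mu_k\otimes\nu_k)=Lr\,\tilde b_r+mr\int s\,d\pi .
\]
Thus $\tilde b_{mr}\leq\Drk_r+Cm^{-1/2}\,\tilde b_r$. If $m=\lfloor n/r\rfloor\geq m_0$, then~\eqref{eq-rec} follows from~\eqref{eq-depoisson}, $b_n\leq b_{mr}$ and $m\geq n/(2r)$. Otherwise it follows from $b_n\leq b_r$.

\emph{Iteration.} Let $M_n\eqdef\|c\|_\infty+\max_{r\leq n}r^a\Drk_r$. Choose an integer $m\geq2$ with $Km^{a-1/2}\leq\frac12$, where $K\geq1$ is the constant of~\eqref{eq-rec}. For $n\geq m$ and $r=\lfloor n/m\rfloor$, inequality~\eqref{eq-rec} gives
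\[
n^ab_n\leq\big((2m)^a+K\big)M_n+\tfrac12\,r^ab_r .
\]
For $n<m$ we have $n^ab_n\leq2m^a\|c\|_\infty$. By induction, $n^ab_n\leq2((2m)^a+K)M_n$. \qed

\subsection{Proofs of Proposition~\ref{prop-converse} and Remark~\ref{rmq-limits}}\label{app-converse}
\begin{proof}[Proof of Proposition~\ref{prop-converse}]
Draw $r$ points from each measure, and relabel them so that $X_i\mapsto Y_i$ is an optimal matching. Write optimal plans for $(\mu,\hat\nu_r)$ and $(\hat\mu_r,\nu)$ as $\frac1r\sum_i\mu_i\otimes\delta_{Y_i}$ and $\frac1r\sum_i\delta_{X_i}\otimes\nu_i$. Then $\frac1r\sum_i\mu_i\otimes\nu_i\in\Pi(\mu,\nu)$. Applying the assumption with $(x',y')=(X_i,Y_i)$ gives
\[
\Drk_r\leq\Lambda\big[\OT_s(\mu,\hat\nu_r)+\OT_s(\hat\mu_r,\hat\nu_r)+\OT_s(\hat\mu_r,\nu)\big].
\]
Each of the three terms has mean at most $b_r$. The equivalence follows from Theorem~\ref{thm-rank}.
\end{proof}

\emph{Rank alone is not enough.} Let $\mu,\nu$ be uniform on the $N=q^2+q+1$ points and lines of a projective plane. Let $c=0$ on incident pairs and $c=1$ otherwise. The incidence coupling $\pi$ has density at most $q+1$, and its Markov operator has second singular value $\sqrt q/(q+1)\leq\frac12$. Hence $\cE_\pi(B)\geq\int P_x(B)(1-P_x(B))\,d\mu\geq\frac38\nu(B)$ for $\nu(B)\leq\frac12$, and $\Diso_{15(q+1)}=0$.

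On the other hand, the factors of a rank-$r$ coupling with uniform weights have atoms at most $r/N$. Two distinct points lie on exactly one line, so
\[
(\mu_k\otimes\nu_k)(c=0)^2\leq\sum_{\text{lines }l}\nu_k(l)\Big(\sum_{x\in l}\mu_k(x)\Big)^2\leq\frac{2r}N .
\]
Thus $\Drk_r\geq1-\sqrt{2r/N}$. Reaching error $\frac12$ requires rank of order $q^2$, but only $O(q\log^2q)$ samples.

\emph{Free weights.} Take the discrete metric on $\{0,\dots,R\}$. Let $\mu=\nu$ spread mass $R^{-a}$ evenly on $\{1,\dots,R\}$ and put the rest at $0$. With free weights, the approximation error is at most $2R^{-a}$ for $r\leq R$ and vanishes for $r>R$. It is therefore at most $2r^{-a}$ for all $r$. However, at $n=\lceil R^{1+a}\rceil$, inequality~\eqref{eq-bin} gives $b_n\geq R/(2\sqrt{14}\,n)$, so that $n^ab_n\to\infty$ as $R\to\infty$.

\subsection{Proofs of Proposition~\ref{prop-param} and Theorem~\ref{thm-monge}}\label{app-monge}
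\begin{proof}[Proof of Proposition~\ref{prop-param}]
We split the optimal plan as $\frac1r\sum_i\pi_i$, choosing the probability measures $\pi_r,\dots,\pi_1$ in this order. When mass $i/r$ remains, cover $\Sigma$ by $i$ sets of diameter at most $Di^{-1/k}$. The preimage of one of them carries remaining mass at least $1/r$, and we take $\pi_i/r$ from this mass.

Let $\mu_i,\nu_i$ be the marginals of $\pi_i$. Integrating the hypothesis against $\pi_i\otimes\pi_i$ gives
\[
\int c\,d(\mu_i\otimes\nu_i)-\int c\,d\pi_i\leq\tfrac12LD^\alpha i^{-\alpha/k}.
\]
Averaging over $i$ bounds $\Drk_r$, and Theorem~\ref{thm-rank} then bounds $b_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-monge}]
Since $2/(d-1)<1/2$, it suffices by~\eqref{eq-error} to estimate $b_n$. Let $\Gamma$ be the support of the plan. Let $u$ be a $1$-Lipschitz Kantorovich potential on $\mathbb{R}^d$, so that $s(x,y)=|x-y|-u(x)+u(y)$ vanishes on $\Gamma$. For $(x,y)\in\Gamma$, the function $u$ decreases at unit speed along the segment $[x,y]$.

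\emph{Upper bound.} Let $\rho=\tau/4$. Let $\Sigma$ be the set of points of the unit ball having some coordinate in $\frac\tau{2\sqrt d}\mathbb Z$. It satisfies the covering assumption of Proposition~\ref{prop-param} with $k=d-1$.

For $(x,y)\in\Gamma$, the part of $[x,y]$ at distance at least $\rho$ from both ends has length at least $\tau/2$, so it meets $\Sigma$. Let $z=z(x,y)$ be the first meeting point. Write $x=z-ae$ and $y=z+be$, with $|e|=1$ and $a,b\in[\rho,2]$. Use primes for a second pair, and put $w=z-z'$. Then
\begin{align*}
4\rho&=u(z-\rho e)-u(z'+\rho e')+u(z'-\rho e')-u(z+\rho e)\\
&\leq|w-\rho(e+e')|+|w+\rho(e+e')|\leq2\sqrt{|w|^2+\rho^2(4-|e-e'|^2)} .
\end{align*}
This gives the classical estimate $|e-e'|\leq|w|/\rho$ (see~\cite{cfm}).

Now $y'-x=(a+b')e+\zeta$, where $\zeta=b'(e'-e)-w$ satisfies $|\zeta|\leq K_\tau|w|$. For $\ell>0$ we have $|\ell e+\zeta|\leq\ell+\langle e,\zeta\rangle+|\zeta|^2/(2\ell)$. Since $\langle e,e'-e\rangle\leq0$, we obtain the first of the following bounds, and the second by symmetry:
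\[
|y'-x|\leq a+b'-\langle e,w\rangle+K_\tau|w|^2,\qquad|y-x'|\leq a'+b+\langle e',w\rangle+K_\tau|w|^2.
\]
Adding them,
\[
|y'-x|+|y-x'|-|y-x|-|y'-x'|\leq\langle e'-e,w\rangle+K_\tau|w|^2\leq K_\tau|w|^2 .
\]
Proposition~\ref{prop-param} applies with $\alpha=2$ and $k=d-1>4$.

\emph{Lower bound.} A transport ray is a maximal nondegenerate segment along which $u$ decreases at unit speed. The endpoints of the transport rays form a Lebesgue null set~\cite{cfm}. Since $\mu$-almost every point lies on a ray, there is $\rho\in(0,1]$ such that the closed set
\[
A\eqdef\{x:\ u(x-\rho e)=u(x)+\rho\text{ for some unit vector }e\}
\]
has $\mu(A)\geq\frac12$.

Let $x\in A$ and $y\neq x$ be in the unit ball. Let $\ell=|y-x|\leq2$, and let $h$ be the distance from $y$ to the line $x+\mathbb Re$. Then
\[
s(x,y)\geq\rho+\ell-|y-x+\rho e|\geq\frac{2\rho\,(\ell-\langle y-x,e\rangle)}{2(\rho+\ell)}\geq\frac{\rho h^2}{2\ell(\rho+\ell)}\geq\frac{\rho h^2}{12}.
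\]
As $\nu$ has a bounded density, $\nu\{y:s(x,y)\leq t\}\leq K_{\mu,\nu}\,t^{(d-1)/2}$ for such $x$. Choose $t$ so that $nK_{\mu,\nu}t^{(d-1)/2}=\frac14$. Every coupling $\pi\leq n\,\mu\otimes\nu$ then gives mass at least $\frac14$ to $\{s>t\}$. Hence $b_n\geq\Dcap_n\geq t/4$, which is of order $n^{-2/(d-1)}$.
\end{proof}

\end{document}
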